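\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Consistency for the Dirichlet Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few
labeled nodes and comparing each equilibrium temperature to the mean. Bonald and
De Lara showed that it makes no error on an assortative block model, whatever the
sizes of the blocks and their numbers of seeds. Their proof computes the
temperatures. In this paper, we obtain the same theorem from a single inequality,
written at the coldest or hottest unlabeled node of a block. No equation is solved
and no symmetry between nodes is used.
\end{abstract}

\section{Introduction}

Heat diffusion has been a standard tool for semi-supervised learning on graphs since
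the work of Zhu, Ghahramani and Lafferty \cite{zhu}. The raw temperatures can be
strongly biased towards some labels, and a remedy is to shift them before they are
compared, either by a degree-weighted mean over the labeled nodes \cite{poisson} or
by the mean over all nodes \cite{dlb,bdl}. Bonald and De Lara
\cite[Theorem 1]{bdl} proved that the second rule is consistent on a block model.
Their argument, which already appears in \cite{dlb}, is the only one we know of.
It reduces the problem to a linear system with one unknown per block, expresses each
unknown in terms of the mean temperature, and reads off the signs of the centered
temperatures.

In this paper, we get these signs directly. In a block whose seeds are hot, the
coldest node receives heat from its own block. Lowering the conductances inside the
block to the level of those between blocks would thus turn its balance into a loss.
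But when all conductances are equal, a node loses heat exactly when it is hotter
than the mean. So even the coldest node of the block is above the mean.

Looking at an extremal node is the idea behind the classical maximum principle
\cite{doyle}, which has other uses in graph learning \cite{trillos}. The sign
pattern that we establish is that of \cite{dlb,bdl}. Our contribution is to derive
it by the above comparison.

Sections \ref{sec:dir} and \ref{sec:algo} recall the Dirichlet problem and the
classifier. Section \ref{sec:model} states the theorem and compares the two proofs,
and Section \ref{sec:conc} is a brief conclusion. The complete proof is in the
appendix.

\section{Dirichlet problem on graphs}
\label{sec:dir}

Take an undirected graph on the nodes $1,\ldots,n$, with edge weights
$A_{ij}\ge 0$. Some nodes, the \emph{seeds}, are held at given temperatures; the
others are \emph{free}. A vector of temperatures $T$ solves the Dirichlet problem if
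it has the given values on the seeds and the net heat received by each free node is
zero:
\begin{equation}\label{eq:laplace}
\sum_{j=1}^n A_{ij}(T_j-T_i)=0\qquad\text{for every free node } i.
\end{equation}
Self-loops do not affect this equation. There is exactly one solution as soon as
every connected component contains a seed \cite{doyle}. We write
$\bar T=\frac1n\sum_{j=1}^n T_j$ for its mean over all nodes, seeds included.

\section{Node classification algorithm}
\label{sec:algo}

Suppose that each seed carries a label in $\{1,\ldots,K\}$. The \emph{Dirichlet
classifier} of \cite{bdl} works as follows.
\begin{enumerate}
\item For each label $l$, hold the seeds of label $l$ at temperature 1 and the other
seeds at temperature 0. With $T$ the solution to \eqref{eq:laplace}, give node $i$
the score $\Delta_i(l)=T_i-\bar T$.
\item For each free node $i$, predict the label $\hat y_i=\arg\max_l \Delta_i(l)$.
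\end{enumerate}

\section{Analysis}
\label{sec:model}

In this section, we describe the model and state the consistency theorem, together
with the one elementary fact on which our proof rests.

\subsection{Block model}

The nodes are split into $K$ blocks. Block $k$ has $n_k$ nodes, of which $s_k\ge1$
are seeds, all with label $k$. Two distinct nodes are joined with weight $p$ if they
lie in the same block, and with weight $q$ otherwise. The condition $s_k\ge 1$ is
implicit in \cite{bdl}, where the proof uses $\bar T>0$ for every label.

We take $K\ge2$ and $p,q>0$, the other cases of the theorem being immediate. If
$K=1$, only one label can be predicted. If $p>q=0$, equation \eqref{eq:laplace} puts
each free node at the mean temperature of its block. The seeds of the block, which
share one temperature, must then be at this mean too. Thus $T$ is the indicator of
block $l$, and $\Delta_i(l)$ is positive on that block and negative elsewhere.

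\subsection{Dirichlet problem}

In place of the explicit solution used in \cite{bdl}, we only need the maximum
principle, in the following form.

\begin{lemma}\label{lem:max}
In the Dirichlet problem of any label, $0<T_i<1$ for every free node $i$.
\end{lemma}

\subsection{Classification}

We can now state the theorem of Bonald and De Lara.

\begin{theorem}\label{theo:main}
Let $p>q$. Whatever the block sizes $n_1,\ldots,n_K$ and the numbers of seeds
$s_1,\ldots,s_K$, the Dirichlet classifier returns $\hat y_i=k$ for every block $k$
and every free node $i$ of that block.
\end{theorem}

The original proof has four steps. It gives all free nodes of a block a common
temperature, as symmetry and uniqueness allow. It writes the resulting $K$ coupled
equations. It decouples them through an auxiliary sum, which is then expressed in
terms of $\bar T$. Finally, it subtracts the mean and invokes the bounds
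$0<\bar T<1$. In our proof, Lemma \ref{lem:max} takes the place of these bounds, and
inequality \eqref{eq:key} replaces both the symmetry reduction and all the algebra.
The numbers $n_k$ and $s_k$ never appear, which explains why the conclusion does not
depend on them. In return, we get the signs of the scores and not their values.

Observe that the weights inside the blocks need not be equal. Our proof holds as it
stands if each pair of nodes of a same block has its own weight, larger than $q$,
although the free nodes of a block may then all have different temperatures.

The proof also shows why the mean is taken over all nodes: this is the range of the
sum in \eqref{eq:laplace}. Whether the mean over free nodes would do as well is left
open in \cite{bdl}. As a side remark, it would not. Take $p=0.1$, $q=0.01$ and three
blocks of sizes $12,39,30$ with $1,36,9$ seeds. If the free nodes of block $k$ are
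at temperature $t_k$ and its seeds at $b_k$, equation \eqref{eq:laplace} reads
$9(t_k-\bar T)=s_k(b_k-t_k)$, and the following exact solutions can be checked by
substitution.
\begin{center}
\begin{tabular}{c|ccc|cc}
\toprule
Label & $t_1$ & $t_2$ & $t_3$ & $\bar T$ & Mean over free nodes\\
\midrule
1 & 0.1315 & 0.007 & 0.0175 & 0.035 & $1.835/35$\\
2 & 0.576 & 0.928 & 0.32 & 0.64 & $15.84/35$\\
\bottomrule
\end{tabular}
\end{center}
After subtraction of the last column, the free nodes of block 1 score less than
$0.08$ for label 1 and more than $0.12$ for label 2, so they are misclassified.

\section{Conclusion}
\label{sec:conc}

We have shown that the consistency of the Dirichlet classifier on the block model
follows from the heat balance of one extremal node per block and label. The argument
allows unequal weights inside the blocks, but relies on a common weight between
them. It therefore does not settle the case of stochastic block models, also raised
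in \cite{bdl}; see \cite{drenska} for results on related algorithms in that setting.

\appendix

\section*{Appendix}

\section{Proof of Lemma \ref{lem:max}}

\begin{proof}
The vector $T$ takes the values 0 and 1, so it is not constant, and any two nodes
are joined with positive weight. At a node $i$ of maximum temperature, the sum in
\eqref{eq:laplace} is therefore negative, so $i$ is not free. Hence the maximum is
reached at seeds only, and equals 1. Likewise, the minimum is reached at seeds only,
and equals 0.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}

\begin{proof}
Fix a block $k$ containing free nodes, and let $T$ solve the Dirichlet problem of
label $l$.

If $l=k$, let $i$ be a coldest free node of block $k$. Then $T_j-T_i\ge0$ for every
node $j$ of this block, and the inequality is strict for its seeds, since
$T_i<1$ by Lemma \ref{lem:max}. Lowering the weight of these terms from $p$ to $q$
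strictly decreases the sum in \eqref{eq:laplace}, where all other terms already have
weight $q$:
\begin{equation}\label{eq:key}
0=\sum_{j=1}^n A_{ij}(T_j-T_i)\;>\;q\sum_{j=1}^n (T_j-T_i)=nq\,(\bar T-T_i).
\end{equation}
So node $i$, and with it every free node of block $k$, is hotter than $\bar T$.

If $l\ne k$, let $i$ be a hottest free node of block $k$. The seeds of the block are
now at temperature $0<T_i$, so the inequalities are reversed, and every free node of
block $k$ is colder than $\bar T$.

Each free node of block $k$ thus has a positive score for label $k$ and a negative
score for every other label, and is assigned label $k$.
\end{proof}

\end{document}
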